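# Posterior Equivalence of Density Estimation and Gaussian Regression by Square Roots of Counts

Claude

*Autonomous unpublished manuscript*

**Abstract**

An i.i.d. sample of size $n$ is counted over $N$ equal bins. We add $1/4$ to each count, take square roots, and apply Bayes' formula as if the results were Gaussian regression data. No random distortion is used. Consider a Hölder ball of smoothness $s\le 1$ of densities bounded away from zero. We show that the total variation distance to the exact posterior, averaged over the data under the prior and maximised over all priors on the ball, has the order
$$\min\{1,\ n^{1/2}N^{-s}+N^{1/2}n^{-s/(2s+1)}\}.$$
No transformation acting on each count separately, randomised or not, achieves a smaller order with this Gaussian likelihood. Thus such a recipe can reproduce all posteriors if and only if $s>(1+\sqrt5)/4$. No fixed offset other than $1/4$ does so.

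*Mathematics Subject Classifications:* 62B15, 62G07, 62C10

*Key Words:* Nonparametric experiments, root transform, posterior distribution, approximate factorisation.

## 1 Introduction

Le Cam's programme of approximating experiments has a practical aim, which is to let the statistician compute in a simple model and apply the answer in a complicated one. For density estimation, Nussbaum and Klemelä (1998) gave the following recipe. Take square roots of slightly randomised bin frequencies, and then "pretend" that they are Gaussian regression data. The randomisation makes the law of the transformed data close to the Gaussian law in total variation, so that every procedure can be transferred.

One seldom wishes to transfer every procedure, however. The procedures of interest are Bayes rules and their mixtures. We therefore ask: **can one omit the distortion, simply pretend, and still obtain the correct posterior for every prior?** If so, for which numbers of bins, and down to which smoothness?

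Earlier results on these experiments compare laws. Nussbaum (1996) proved asymptotic equivalence with white noise for smoothness $s>1/2$. The recipe of Nussbaum and Klemelä covers $s>3/2$. Carter (2002) bounded the error of a randomised root transform by a multiple of $n^{-1/2}N\log N$, and Ouimet (2021) removed the logarithm. These bounds need $N=o(\sqrt n)$, whereas binning needs $N/n^{1/(2s)}\to\infty$, so they stop at $s>1$. Brown, Carter, Low and Zhang (2004) reached $s>1/2$ by a multiresolution quantile construction, and Ray and Schmidt-Hieber (2018) found the exact order of the Le Cam distance for $1/2<s\le1$. Their maps do not act on each bin separately.

The offset $1/4$ is that of the root–unroot algorithm of Brown, Cai, Zhang, Zhao and Zhou (2010), who used it to obtain optimal rates for wavelet estimators. Posteriors built from the Hellinger distance were studied in parametric models by Hooker and Vidyashankar (2014).

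We show that the plain root transform gives all posteriors correctly in a range of $N$ beyond $\sqrt n$, and for some $s<1$. We determine this range exactly.

For $0<s\le1$, $M>0$ and $0<\epsilon<1$, let $\Sigma=\Sigma(s,M,\epsilon)$ be the set of densities on $[0,1]$ with
$$f\ge\epsilon,\qquad |f(t)-f(t')|\le M|t-t'|^s .$$
It is compact in the supremum norm. Let $X=(X_1,\dots,X_n)$ be i.i.d. with density $f\in\Sigma$. Divide $[0,1]$ into $N$ equal bins, with midpoints $t_i$ and counts $\nu_i$, and put $\lambda=n/N$. After multiplication by $2\sqrt\lambda$, the regression experiment of Nussbaum and Klemelä is
$$y_i=m_i(f)+\xi_i,\qquad m_i(f)=2\sqrt{\lambda f(t_i)},\qquad i=1,\dots,N,\tag{1}$$
with independent standard normal $\xi_i$. Its likelihood is $q_f(y)=\exp\{-\frac12\sum_i(y_i-m_i(f))^2\}$. We write $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$.

**Definition 1.**

(i) A BINWISE RECIPE $g$ produces $y_i=g_i(\nu_i,\omega)$, $i=1,\dots,N$. The $g_i$ are arbitrary measurable real functions, which may depend on $n$ and $N$, and $\omega$ is a random element independent of $(f,X)$.

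(ii) Given a Borel prior $\pi$ on $\Sigma$, the EXACT POSTERIOR and the PRETENDED POSTERIOR are
$$\Pi(df\mid X)\propto\prod_{l=1}^nf(X_l)\,\pi(df),\qquad \Pi^*(df\mid y)\propto q_f(y)\,\pi(df).$$

(iii) The POSTERIOR ERROR of $g$ is
$$D_{n,N}(g)=\sup_\pi E\,\|\Pi(\cdot\mid X)-\Pi^*(\cdot\mid y)\|_{TV},$$
where $f$ is drawn from $\pi$ and $X$ is then sampled from $f$.

The same $\omega$ is available in all bins. In particular, the recipe of Nussbaum and Klemelä, with its common Gaussian multiplier, is binwise. Put
$$d=n^{1/(2s+1)},\qquad r_1=n^{1/2}N^{-s},\qquad r_2=(d/\lambda)^{1/2}=N^{1/2}n^{-s/(2s+1)},\qquad r=r_1+r_2.$$
Unless otherwise indicated, positive constants $c,C,n_0$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $s,M,\epsilon$.

**Theorem 1.** *The deterministic recipe*
$$y_i=2\sqrt{\nu_i+1/4}\tag{2}$$
*satisfies $D_{n,N}\le Cr$ for all $n$ and $N$.*

**Theorem 2.** *For $n\ge n_0$, every $N$ and every binwise recipe $g$,*
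$$D_{n,N}(g)\ge c\min\{1,r\}.$$
*If $n\to\infty$ and $r\to\infty$, then $\inf_gD_{n,N}(g)\to1$.*

**Corollary 3.** *Let $0<s\le1$. Binwise recipes with $D_{n,N}\to0$ exist for a given sequence $N=N_n$ if and only if*
$$n^{1/(2s)}\ll N\ll n^{2s/(2s+1)},\tag{3}$$
*and then (2) is one of them. Such a sequence exists if and only if*
$$s>\frac{1+\sqrt5}{4}=0.809\ldots$$
*In that case the smallest error has the order $n^{-(4s^2-2s-1)/(2(2s+1)^2)}$, attained with $N\asymp n^{(4s+1)/(2s+1)^2}$.*

The next theorem excludes both the bare square root and the offset $3/8$ of Anscombe (1948).

**Theorem 4.** *Let $0<s\le1$ and fix $\alpha\ge0$ with $\alpha\ne1/4$. The recipe $y_i=2\sqrt{\nu_i+\alpha}$ has $\liminf_n D_{n,N}>0$ for every sequence $N=N_n$.*

The vector (2) is discrete, so its law is singular to the law of (1). The idea behind Theorem 1 is roughly as follows. In one bin, the logarithm of the ratio of the Gaussian and Poisson likelihoods is about $(z^3-3z)/(6m)$, where $z=y-m$. Its sum over the bins has variance of order $N/\lambda=N^2/n$, which explains the barrier $\sqrt n$ for comparisons of laws. But most of this sum can be estimated from the data, and a factor depending only on the data cancels in Bayes' formula. Only about $d$ directions of $f$ remain uncertain, and they contribute the variance $d/\lambda$.

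**Remark 1 (transfer of procedures).** Take a compact metric action space and a continuous loss with values in $[0,1]$. Let $\delta_\pi$ be a Bayes rule of the Gaussian model (1), applied to the data (2). Its Bayes risk in the density model exceeds the optimal one by at most $2D_{n,N}$.

There is also a frequentist consequence. For any procedure $\delta$ in the density model and any $\eta>0$, some finite mixture of the $\delta_\pi$ has risk at most $R(f,\delta)+2D_{n,N}+\eta$ at every $f\in\Sigma$. Otherwise, separate the convex hull of the functions $R(\cdot,\delta_\pi)-R(\cdot,\delta)$ from the open convex set $\{h\in C(\Sigma):\max h<2D_{n,N}+\eta\}$. This gives a prior $\pi$ under which $\delta_\pi$ has excess Bayes risk at least $2D_{n,N}+\eta$, a contradiction. So under (3), asymptotically minimax procedures are also obtained by pretending. □

**Remark 2 (scope).** For $1<s\le2$, the parameter space of Nussbaum and Klemelä is contained in a ball $\Sigma(1,M',\epsilon)$. Theorem 1 therefore covers it when $n^{1/2}\ll N\ll n^{2/3}$, but we do not determine the exact order for $s>1$. The lower bounds concern posteriors, binwise recipes and the likelihood (1). They make no assertion about other kernels, or about the risk under a particular loss. □

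### 1.1 Proof of Theorems 1 and 2

In Section 2 we prove an approximate Neyman factorisation, in the spirit of Le Cam (1974). If $r\le1$ and $n\ge n_0$, there is a function $w\ge0$ on $[0,1]^n$, not depending on $f$, such that
$$\sup_{f\in\Sigma}\int\big|p_f(x)-w(x)\,q_f(y(x))\big|\,dx\le Cr.\tag{4}$$
Here $p_f(x)=\prod_lf(x_l)$ and $y(x)$ is given by (2).

For a prior $\pi$, put $p_\pi=\int p_f\,d\pi$ and $q_\pi=\int q_f\,d\pi$. Then
$$p_\pi\Big|\frac{p_f}{p_\pi}-\frac{q_f}{q_\pi}\Big|\le|p_f-wq_f|+|wq_\pi-p_\pi|\frac{q_f}{q_\pi}.$$
Integration over $f$ and $x$ gives Theorem 1 in this case. If $r>1$ or $n<n_0$, the theorem is trivial, since $r\ge n^{-1/2}$.

In Section 3 we prove, for $n\ge n_0$ and a constant $C_0$,
$$D_{n,N}(g)\ge c\min\{1,r_1\},\tag{5}$$
$$D_{n,N}(g)\ge c\min\{1,r_2\}\qquad\text{if }N\ge C_0d.\tag{6}$$
We also show that the error tends to one, uniformly in $g$, when the corresponding $r_j$ tends to infinity. If $N<C_0d$, then $r_1\ge c\sqrt d\to\infty$. Hence these statements give Theorem 2.

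Corollary 3 follows from the two theorems and the identity
$$r_1r_2^{2s}=n^{-(4s^2-2s-1)/(4s+2)},$$
the best choice being $r_1\asymp r_2$. Theorem 4 is proved in Section 4.

### 1.2 Inequalities for Sums and Poisson Variables

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Bounds on these norms hold for each fixed $p\ge2$, with constants depending also on $p$. For independent $V_i$, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum(V_i-EV_i)\Big\|_p\le C\Big(\sum\|V_i\|_p^2\Big)^{1/2}.\tag{7}$$

Let $P,Q$ be products of Bernoulli laws whose parameter vectors have Euclidean distance $\delta$. Then
$$\|P-Q\|_{TV}\ge c\min\{1,\delta\},\qquad\|P-Q\|_{TV}\ge1-e^{-\delta^2/2}.\tag{8}$$
The first inequality is Theorem 1 of Kontorovich (2024). The second follows by multiplying Hellinger affinities.

Let $\nu$ be Poisson with mean $\mu\ge1$, and put $\zeta=(\nu-\mu)/\sqrt\mu$. For each $t$, the moment $Ee^{t|\zeta|}$ is bounded uniformly in $\mu$, and $E\zeta^3=\mu^{-1/2}$. With $I(x,\mu)=x\log(x/\mu)-x+\mu$, Taylor's formula and Chernoff's bound give
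$$I(\nu,\mu)=\frac{\zeta^2}2-\frac{\zeta^3}{6\sqrt\mu}+O\Big(\frac{\zeta^4}\mu\Big),\qquad I(\nu,\mu)\le\zeta^2,\qquad P\big(I(\nu,\mu)>t\big)\le2e^{-t}.\tag{9}$$

The following lemma contains the known mean-matching property of the offset $1/4$.

**Lemma 5.** *Let $z=2\sqrt{\nu+1/4}-2\sqrt\mu$. Then $|z|\le2|\zeta|+1$ and $\|z-\zeta\|_p=O(\mu^{-1/2})$. Moreover,*
$$Ez=O(\mu^{-3/2}),\qquad\operatorname{Var}z=1+O(\mu^{-1}),\qquad E(z-Ez)^3=O(\mu^{-1/2}).$$

*Proof.* Write $z=2\sqrt\mu\,(\sqrt{1+x}-1)$, where $x=(\nu+\frac14-\mu)/\mu$. For all $x\ge-1$,
$$|\sqrt{1+x}-1|\le|x|,\qquad\Big|\sqrt{1+x}-1-\frac x2\Big|\le\frac{x^2}2,\qquad\sqrt{1+x}=1+\frac x2-\frac{x^2}8+\frac{x^3}{16}+O(x^4).$$
The two inequalities give the first two assertions, and hence the bound for the third moment.

We have $Ex=1/(4\mu)$, $Ex^2=1/\mu+O(\mu^{-2})$, and $Ex^3,Ex^4=O(\mu^{-2})$. The terms of order $1/\mu$ in the expansion therefore cancel, which proves the bound for $Ez$. Taking expectations in $(2\sqrt\mu+z)^2=4\nu+1$ gives $Ez^2=1-4\sqrt\mu\,Ez$. □

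Finally we need a standard conditioning fact.

**(C)** Suppose the total count of a Poisson process equals $n$ with probability at least $cn^{-1/2}$. Suppose the complement of a set $H$ has expected count at least $cn$. Conditionally on the total being $n$, the restriction of the process to $H$ has density at most $C$ with respect to its unconditional law.

Indeed, this density is a point probability of the count outside $H$, which is $O(n^{-1/2})$, divided by the probability of the condition.

## 2 The Approximate Factorisation

In this section we prove (4). Let $r\le1$ and let $n$ be large. Then $n^{1/(2s)}\le N\le n/d$. This forces $s>1/2$, and so
$$n^{1/3}\le d\le\min\{\lambda,\sqrt n\}.$$
Until Section 2.4 we take the $\nu_i$ to be independent Poisson variables with means $\mu_i=\lambda f(t_i)=m_i^2/4$. Let $\zeta_i$ and $z_i=y_i-m_i$ be as in Lemma 5.

Divide the bins into consecutive blocks, each containing between $\lceil N/d\rceil$ and $2\lceil N/d\rceil$ bins. The number of blocks is of order $d$. We construct one factor of $w$ for each block.

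### 2.1 The Likelihood Ratio in One Block

Fix a block with $K$ bins. Sums and products over $i$ now run over this block, and bars denote averages over it. Put $u_i=m_i-\bar m$. Since $\sqrt f$ is Hölder and $d^{2s}\le\lambda^2$,
$$K\lambda\asymp d^{2s},\qquad K\le C\lambda,\qquad|u_i|\le C\sqrt\lambda\,d^{-s}\le CK^{-1/2}.\tag{10}$$

The two likelihoods of the block, and their maxima over constant parameters, are
$$p=\prod e^{-\mu_i}\mu_i^{\nu_i},\quad\hat p=\prod e^{-\bar\nu}\bar\nu^{\nu_i},\quad q=e^{-\frac12\sum z_i^2},\quad\hat q=e^{-\frac12\sum(y_i-\bar y)^2}.$$
Put $S=\sum\nu_i$, $\Lambda=\sum\mu_i$ and $v_i=\sqrt{\mu_i}\log(\mu_i/\bar\mu)$. Direct calculation gives
$$\log\frac q{\hat q}=\sum u_iz_i+\frac12\sum u_i^2-\frac12K\bar z^2,$$
$$\log\frac p{\hat p}=\sum v_i\zeta_i+\sum I(\mu_i,\bar\mu)-I(S,\Lambda).$$
Thus $\log\{q\hat p/(p\hat q)\}=A_0+A_1+A_2$, where
$$A_0=\frac12\sum u_i^2-\sum I(\mu_i,\bar\mu),\qquad A_1=\sum(u_iz_i-v_i\zeta_i),\qquad A_2=I(S,\Lambda)-\frac12K\bar z^2.$$

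*The term $A_0$.* Let $m_*=2\sqrt{\bar\mu}$. Since $m_*^2=\bar m^2+K^{-1}\sum u_i^2$,
$$m_*-\bar m=O(K^{-1}\lambda^{-1/2}).\tag{11}$$
Expansion about $m_*$ gives
$$I(\mu_i,\bar\mu)=\frac{(m_i-m_*)^2}2+\frac{(m_i-m_*)^3}{6m_*}+O(K^{-2}\lambda^{-1}).$$
Using $\sum u_i=0$, (10) and (11), we obtain
$$A_0=-\frac{\sum u_i^3}{6\bar m}+O(\lambda^{-1}).\tag{12}$$

*The term $A_1$.* We have $v_i=m_i\log(m_i/m_*)=u_i+O(K^{-1}\lambda^{-1/2})$. By Lemma 5, each summand of $A_1$ has $L^p$ norm $O((K\lambda)^{-1/2})$. Also $EA_1=\sum u_iEz_i=O(K^{1/2}\lambda^{-3/2})$. By (7) and (10),
$$EA_1=O(\lambda^{-1}),\qquad\|A_1\|_p=O(\lambda^{-1/2}).\tag{13}$$

*The term $A_2$.* Put $U=\sqrt K\,\bar z$ and $V=(S-\Lambda)/\sqrt\Lambda$. Lemma 5 and (10) give $EU=O(\lambda^{-1})$ and $EU^2=1+O(\lambda^{-1})$. Since
$$U-V=K^{-1/2}\sum\Big\{z_i-\zeta_i+\big(1-\sqrt{\mu_i/\bar\mu}\big)\zeta_i\Big\},$$
inequality (7) gives
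$$\|U-V\|_p=O(\lambda^{-1/2}).\tag{14}$$
By (9),
$$A_2=\frac{V^2-U^2}2-\frac{V^3}{6\sqrt\Lambda}+O\Big(\frac{V^4}\Lambda\Big).$$
As $EV^2=1$ and $EV^3=\Lambda^{-1/2}$, it follows that
$$EA_2=O(\lambda^{-1}),\qquad\|A_2\|_p=O(\lambda^{-1/2}).\tag{15}$$

### 2.2 The Cubic Term

The term $A_0$ depends on $f$ and can be of order $d^{-s}$, so its sum over the blocks need not be small. We cancel it with an estimator. Estimation of cubic functionals from local averages goes back to Kerkyacharian and Picard (1996).

Divide the block into consecutive groups of $L_j$ bins, where $\lceil\sqrt K\rceil\le L_j\le2\lceil\sqrt K\rceil$. There are at most $\sqrt K$ groups. Let $\bar y_j$ and $\bar u_j$ denote group averages, and define
$$T=\sum_j\big\{L_j(\bar y_j-\bar y)^3-3(\bar y_j-\bar y)\big\}.$$

**Lemma 6.** *We have $ET=\sum u_i^3+O(\lambda^{-1/2}+K^{-1/2-s})$ and $\|T\|_p=O(1)$.*

*Proof.* Write $\bar y_j-\bar y=a_j+\eta_j$, where $a_j$ is the expectation. Then $\sum L_ja_j=0$. By Lemma 5,
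$$a_j=\bar u_j+O(\lambda^{-3/2})=O(K^{-1/2}),$$
$$L_jE\eta_j^2=1-\frac{L_j}K+O(\lambda^{-1}),\qquad E\eta_j^3=O(L_j^{-2}\lambda^{-1/2}).$$
Therefore
$$ET=\sum_j\big\{L_ja_j^3+3a_j(L_jE\eta_j^2-1)+L_jE\eta_j^3\big\}=\sum_jL_j\bar u_j^3+O(\lambda^{-1/2}).$$
For a bin $i$ in group $j$, the Hölder condition gives $|u_i-\bar u_j|\le CK^{-(1+s)/2}$. Hence
$$\sum u_i^3-\sum_jL_j\bar u_j^3=\sum_j\sum_{i\in j}\big\{3\bar u_j(u_i-\bar u_j)^2+(u_i-\bar u_j)^3\big\}=O(K^{-1/2-s}).$$
This proves the first assertion, and shows that $ET=O(1)$.

The variables $x_j=\bar y_j-\bar m$ are independent. By (7), $\|x_j\|_p=O(K^{-1/4})$ and $\|\bar z\|_p=O(K^{-1/2})$. We have
$$T=\sum_j(L_jx_j^3-3x_j)-3\bar z\sum_j(L_jx_j^2-1)+2K\bar z^3.$$
After centring, the first sum has bounded $L^p$ norm by (7). The other two terms have bounded $L^p$ norms by Hölder's inequality. □

Put $A_3=A_0+T/(6\bar y)$. Since $\bar y\ge1$ and
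$$\frac1{\bar y}-\frac1{\bar m}=-\frac{\bar z}{\bar m^2}+\frac{\bar z^2}{\bar y\,\bar m^2},$$
we have $\|1/\bar y-1/\bar m\|_p=O(\lambda^{-1})$. Moreover, $\lambda^{-1/2}K^{-1/2-s}\asymp N^{-s}$. By (12) and Lemma 6,
$$EA_3=O(\lambda^{-1}+N^{-s}),\qquad\|A_3\|_p+\|T/\bar y\|_p=O(\lambda^{-1/2}).\tag{16}$$
For $A=A_1+A_2+A_3$, the bounds (13), (15) and (16) give
$$EA=O(\lambda^{-1}+N^{-s}),\qquad\|A\|_p=O(\lambda^{-1/2}).\tag{17}$$

### 2.3 Exponential Moments

To pass from $A$ to $e^A$ we need a truncation that does not involve $f$. Let
$$G=\big\{\bar\nu\le2(1+M)\lambda,\quad\sqrt K\,|\bar y-2\sqrt{\bar\nu}|\le1,\quad|T|\le\bar y\big\},$$
and define
$$W=\frac{\hat p}{\hat q}\,e^{T/(6\bar y)}\,1_G,\qquad R=W\,\frac qp=e^A1_G.$$
The statistic $W$ depends on the counts only.

**Lemma 7.** *Let $\tilde R=R\,1\{|A|\le1\}$. Then*
$$|E\tilde R-1|\le C(\lambda^{-1}+N^{-s}),\qquad E(\tilde R-1)^2\le C\lambda^{-1},\qquad E(R-\tilde R)\le Cn^{-3}.$$

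*Proof.* By (11),
$$\sqrt K(\bar y-2\sqrt{\bar\nu})=U-2(\sqrt S-\sqrt\Lambda)+O\big((K\lambda)^{-1/2}\big).\tag{18}$$
Here $2(\sqrt S-\sqrt\Lambda)=V+O(V^2/\sqrt\Lambda)$. By (14), the expression (18) has $L^p$ norm $O(\lambda^{-1/2})$. Since $f\le1+M$, failure of the first condition in $G$ requires $V\ge\sqrt\Lambda$. With (16), (17) and Markov's inequality we obtain, for every fixed $p$,
$$P\big(G^c\cup\{|A|>1\}\big)\le C\lambda^{-p/2}\le Cn^{-p/6}.\tag{19}$$
As $|e^A-1-A|\le A^2$ for $|A|\le1$, the first two assertions follow from (17) and (19).

On $G$ we have $A_3\le C$ and $S/\Lambda\le C$. By (9) and (18), on $G$,
$$I(S,\Lambda)\le\frac{(S-\Lambda)^2}\Lambda\le C(\sqrt S-\sqrt\Lambda)^2\le C(U^2+1).$$
Hence $A_2\le(1-c)I(S,\Lambda)+C$ on $G$, for some $0<c<1$. By (9), $Ee^{tI(S,\Lambda)}$ is bounded for each fixed $t<1$.

The summands of $A_1$ are independent and bounded in absolute value by $CK^{-1/2}(1+|\zeta_i|)$. After centring, each has moment generating function $1+O(1/K)$ at any fixed argument. So $Ee^{tA_1}$ is bounded for every fixed $t$.

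Hölder's inequality now gives $ER^\rho\le C$ for some constant $\rho>1$. Therefore
$$E(R-\tilde R)\le C\,P(|A|>1)^{1-1/\rho},$$
and (19) with a large $p$ completes the proof. □

### 2.4 Return to the Fixed Sample Size

Attach the block index $b$ to $W,R,\tilde R$. The blocks are independent, and $d(\lambda^{-1}+N^{-s})\le r_2^2+r_1\le r\le1$. By Lemma 7, the product of the $\tilde R_b$ over any set $H$ of blocks has mean $1+O(r)$ and variance $O(d/\lambda)$. Thus
$$\Big\|\prod_{b\in H}\tilde R_b-1\Big\|_2\le Cr,\qquad E\Big(\prod_bR_b-\prod_b\tilde R_b\Big)\le Cdn^{-3}.\tag{20}$$

Let $Z=N^{-1}\sum_{i=1}^Nf(t_i)=1+O(N^{-s})$, and let $\tilde f$ be the density equal to $f(t_i)/Z$ on bin $i$. Conditionally on their total being $n$, the Poisson counts are distributed as the counts of a sample of size $n$ from $\tilde f$. The probability of this condition is
$$\kappa\,\frac{e^{-n}n^n}{n!}\ge cn^{-1/2},\qquad\text{where }\kappa=(Ze^{1-Z})^n=\exp\{O(r_1^2)\}.$$

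Split the blocks into a left and a right half. By (C), the first bound in (20) holds under $\tilde f$ for each half. The Cauchy–Schwarz inequality then gives $E_{\tilde f}|\prod_b\tilde R_b-1|\le Cr$. Conditioning increases the second bound in (20) by a factor of at most $C\sqrt n$. Consequently
$$E_{\tilde f}\Big|\prod_bR_b-1\Big|\le Cr.\tag{21}$$

Define $w=(e/\lambda)^n\prod_bW_b$. Since
$$p_{\tilde f}=\kappa^{-1}(e/\lambda)^n\prod_{i=1}^Ne^{-\mu_i}\mu_i^{\nu_i},$$
we have $wq_f=\kappa\,p_{\tilde f}\prod_bR_b$. By (21), $\int|wq_f-p_{\tilde f}|\le Cr$. Finally,
$$\int|p_f-p_{\tilde f}|\le2\Big\{n\int_0^1\big(f^{1/2}-\tilde f^{1/2}\big)^2\Big\}^{1/2}\le Cr_1.$$
Formula (4) follows.

## 3 The Lower Bounds

### 3.1 Too Few Bins

Let us prove (5). For a small constant $a>0$ and $0\le\vartheta\le1$, the densities
$$f_\vartheta(t)=1+\vartheta aN^{-s}\sin(2\pi Nt)$$
belong to $\Sigma$ and agree at all midpoints. For a prior on this family, the pretended posterior is therefore the prior itself, whatever the recipe.

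Under the uniform prior on $\{f_0,f_1\}$, the expected distance between the two posteriors equals $\frac12\|P_{f_0}^n-P_{f_1}^n\|_{TV}$. Applying (8) to the indicators of $\{\sin(2\pi NX_l)>0\}$ bounds this below by $c\min\{1,r_1\}$.

Suppose $r_1\to\infty$, and take the uniform prior on $f_{k/J}$, $k=1,\dots,J$. By Chebyshev's inequality, $\sum_l\sin(2\pi NX_l)$ identifies $k$ with probability tending to one. The error is thus at least $1-1/J-o(1)$, and $J$ is arbitrary.

### 3.2 Too Many Bins

Let us prove (6). The exact log-likelihood ratios below are linear in the counts, with a slope that depends on the level of $f$. One function $g_i$ cannot match two such slopes on the same range of counts.

*The priors.* Let $N\ge C_0d$, where $C_0\ge40$ is fixed below. Put
$$K=\lfloor N/d\rfloor,\qquad h=K/N,\qquad\lambda_*=\max\{\lambda,1\},\qquad\tau=ad^{-s}.$$
Then $\lambda_*\le d^{2s}$ and $K\lambda\tau^2\asymp1$. We use the first $\lfloor d/4\rfloor$ blocks of $K$ bins, which lie in $[0,1/4]$.

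Fix Lipschitz functions $\varphi$ on $[0,1]$ and $\psi$ on $\mathbb R$, both bounded by one in absolute value and with integral zero. Let $\varphi=1$ on $[0,1/4]$. Let $\psi$ vanish outside $[0,1]$ and equal one on $[1/8,3/8]$.

Fix $J\ge2$. Constants denoted by $c_J$, and the required size of $n$, may depend on $J$. For $k=1,\dots,J$ and signs $\theta_b=\pm1$, define
$$f_{k,\theta}(t)=1+\frac{ka}{J\sqrt{\lambda_*}}\,\varphi(t)+\tau\sum_b\theta_b\,\psi(t/h-b+1).$$
These densities belong to $\Sigma$ if $a\le1/4$ is a sufficiently small constant. Let $\pi_k$ be the prior with independent uniform signs, and put $\beta_k=1+ka/(J\sqrt{\lambda_*})$.

Under $\pi_k$, the signs are independent in both posteriors. Let $\ell_b$ and $\ell_b^*$ be the exact and the pretended log-odds of $\theta_b=1$. Fix $\omega$, so that the $g_i$ become deterministic. For the moment, replace the sample by a Poisson process with intensity $nf_{k,\theta}$, keeping the same formulas for $\ell_b$ and $\ell_b^*$. Then
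$$\ell_b-\ell_b^*=\text{constant}+\sum_{i\in b}\chi_i,$$
where $\chi_i$ depends only on the points in bin $i$.

Call a bin *flat* if the rescaled $\psi$ equals one throughout it. Each block has at least $K/5$ flat bins. For a flat bin,
$$\chi_i=\Delta_k\{\gamma_k\nu_i-g_i(\nu_i)\},$$
where
$$\Delta_k=2\sqrt\lambda\big(\sqrt{\beta_k+\tau}-\sqrt{\beta_k-\tau}\big)\asymp\sqrt\lambda\,\tau,\qquad\gamma_k=\frac1{\Delta_k}\log\frac{\beta_k+\tau}{\beta_k-\tau}=\frac{1+O(\tau^2)}{\sqrt{\lambda\beta_k}}.$$
Since $\tau^2=o(\lambda_*^{-1/2})$, for large $n$ we have
$$|\gamma_k-\gamma_{k'}|\ge c_J(\lambda\lambda_*)^{-1/2},\qquad k\ne k'.\tag{22}$$

*At most one slope can be matched.* The possible means $\mu=\lambda(\beta_k\pm\tau)$ of a flat count satisfy $\mu\asymp\lambda$ and $|\mu-\lambda|\le\sqrt\lambda$. There is a measure $\Gamma$ on pairs $(x,x')$ of integers with three properties:

- its total mass is at least $c\min\{\lambda,1\}$;
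- on its support, $|x-x'|\ge\sqrt{\lambda_*}$;
- $\Gamma\le\mathrm{Poisson}(\mu)\otimes\mathrm{Poisson}(\mu)$ for all these $\mu$.

For $\lambda\le1$, put mass $c\lambda$ at $(0,1)$. For $\lambda>1$, put mass $c/\lambda$ at each integer point of
$$[\lambda,\lambda+\sqrt\lambda]\times[\lambda+2\sqrt\lambda,\lambda+3\sqrt\lambda],$$
and use Stirling's formula.

By (22), with a suitable $c_J$, for each flat bin and each pair in the support of $\Gamma$ at most one $k$ satisfies
$$\big|\gamma_k(x-x')-g_i(x)+g_i(x')\big|<c_J\lambda^{-1/2}.\tag{23}$$
Call $k$ *exceptional for a flat bin* if (23) holds on more than half of the mass of $\Gamma$. Call it *exceptional for a block* if it is exceptional for more than half of the flat bins of that block. Call it *exceptional* if it is exceptional for more than half of the blocks. At each stage there is at most one such $k$.

*Separation of the posteriors.* Suppose $k$ is not exceptional, and take a block for which it is not exceptional. Fix any $\theta$, and let $\chi_i'$ be independent copies of the $\chi_i$. For at least $K/10$ bins of the block,
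$$P\big(|\chi_i-\chi_i'|\ge c_J\tau\big)\ge c\min\{\lambda,1\}.$$
The expected number of these events is at least $cK\min\{\lambda,1\}$. It exceeds 8 if $C_0$ and $n$ are large enough. By Chebyshev's inequality, with probability at least $1/2$,
$$\sum_{i\in b}(\chi_i-\chi_i')^2\ge c_J\tau^2K\min\{\lambda,1\}\ge c_J/\lambda_*.$$

The differences $\chi_i-\chi_i'$ are independent and symmetric. By the Paley–Zygmund inequality, a sum with independent uniform signs is at least half its standard deviation in absolute value with probability at least $3/16$. Conditioning on the absolute values and then undoing the symmetrisation gives
$$P\big(|\ell_b-\ell_b^*|\ge c_J\lambda_*^{-1/2}\big)\ge3/64.$$

Since $\int\psi=0$, the mean and the variance of $\ell_b$ are $O(nh\tau^2)=O(1)$. Thus $|\ell_b|\le C$ with probability at least $63/64$. Writing $\sigma(t)=1/(1+e^{-t})$, we conclude that
$$P\big(|\sigma(\ell_b)-\sigma(\ell_b^*)|\ge c_J\lambda_*^{-1/2}\big)\ge1/32.$$

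This holds for at least half of the blocks, and the blocks are independent. Hence, with probability $1-O(1/d)$,
$$\sum_b\big(\sigma(\ell_b)-\sigma(\ell_b^*)\big)^2\ge c_J\,\frac d{\lambda_*}=c_J\min\{r_2^2,d\}.\tag{24}$$
This event involves only the points in $[0,1/4]$. By (C), it also has probability $1-O(1/d)$ for the sample of fixed size $n$.

For every $\omega$, this conclusion holds for at least $J-1$ of the priors $\pi_k$. Average over $\omega$ and $k$, and apply (8) to (24). Taking $J=2$ proves (6). If $r_2\to\infty$, the second inequality in (8) gives $\inf_gD_{n,N}(g)\ge1-1/J-o(1)$ for every $J$. This completes the proof of Theorem 2.

## 4 The Offset

Let us prove Theorem 4. Suppose that the error with offset $\alpha$ tends to zero along a subsequence. By Theorem 2, $r\to0$ along it. Thus $N/\sqrt n\to\infty$, because $s\le1$, and eventually $\lambda\ge n^{1/3}$. By Theorem 1, the error with offset $1/4$ also tends to zero.

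Let $\phi(t)=\cos2\pi t$ and $f_0=1+a\phi$, with a small $a>0$. Take the uniform prior on the two densities $f_\pm=f_0\pm n^{-1/2}\phi$. The exact posterior log-odds have bounded mean and variance. The pretended log-odds must therefore be bounded in probability for both offsets. Their difference is
$$\sum_{i=1}^N\big(m_i(f_+)-m_i(f_-)\big)\Big(2\sqrt{\nu_i+\alpha}-2\sqrt{\nu_i+1/4}\Big).\tag{25}$$

By Bernstein's inequality, $\max_i|\nu_i/(\lambda f_0(t_i))-1|\to0$ in probability. Uniformly in $i$, the two factors in (25) are
$$\frac{2\sqrt\lambda\,\phi(t_i)}{\sqrt{nf_0(t_i)}}\,(1+o(1))\qquad\text{and}\qquad\frac{\alpha-1/4}{\sqrt{\lambda f_0(t_i)}}\,(1+o_P(1)).$$
Hence (25) equals
$$2\Big(\alpha-\frac14\Big)\frac N{\sqrt n}\Big(\int_0^1\frac\phi{f_0}+o_P(1)\Big).$$
Since $\int\phi/f_0=-a\int\phi^2/f_0\ne0$, its absolute value tends to infinity in probability. This contradiction proves Theorem 4.
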